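# How far is the covariance ellipsoid from the smallest prediction ellipsoid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ellipsoidal conformal methods such as `MultiDimSPCI` take the center and shape of a prediction region from the first two moments of the residuals, and calibrate only its radius. We ask how much volume is lost against an oracle that picks the smallest ellipsoid with the same coverage. For log-concave residuals in $\mathbb R^p$, we show that the worst-case ratio of volumes is of order $p^{1/4}$. This growth comes from a single axis: a rank-one change of the score makes the ratio independent of the dimension. No change is needed if the residuals are symmetric, or if the oracle must keep the center. The dependence on the significance level $\alpha$ is $\exp(\Theta(\log^2(1/\alpha)))$. The bounds also hold against ellipsoidal shells, and they carry over to regions estimated from a mixing time series once the sample size is of order $p^2$.

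## 1 Introduction

Conformal prediction (CP) turns a point forecast into a region with prescribed coverage. For multivariate time series, Xu, Jiang and Xie (2024) proposed `MultiDimSPCI`, which scores each residual by its Mahalanobis distance and calibrates a threshold for this score. The region is an ellipsoid, possibly with a concentric hole. They bound its coverage gap and find empirically that it is smaller than regions produced by several more elaborate methods.

An ellipsoid has $p(p+3)/2$ parameters, and calibration tunes one of them. The others come from the mean and the covariance, which do not depend on the coverage level. This is optimal for Gaussian residuals. For other residuals, *how much smaller could the region be if all its parameters were tuned?*

In high dimensions one might expect an exponential factor, because a 1% change of radius multiplies the volume by $1.01^p$. The comparison is also delicate. Even for Gaussian residuals, raising the coverage from 90% to 91% multiplies the volume by $e^{\Theta(\sqrt p)}$. A polynomial bound therefore cannot afford a fixed slack in coverage.

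We answer the question for log-concave residuals, comparing the volumes themselves (not their $p$-th roots) at equal coverage. Our contributions are as follows.

- We prove that the covariance ellipsoid is at most $p^{1/4}e^{C\log^2(1/\alpha)}$ times larger than the best ellipsoid or ellipsoidal shell. The factor $p^{1/4}$ disappears for symmetric residuals, for concentric competitors, and after a rank-one correction.
- We give examples showing that both the exponent $1/4$ and the order $\log^2(1/\alpha)$ are sharp.
- We give a finite-sample version for stationary mixing residuals.

Table 1 places these results among earlier volume guarantees.

**Table 1.** Volume ratios at fixed $\alpha$. The first two rows concern other algorithms and allow a slack in coverage.

| Source | Distribution | Competitor | Ratio |
|---|---|---|---|
| Gao et al. (2025a) | arbitrary | balls | $\exp(p^{1/2+o(1)})$ |
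| Gao et al. (2025b) | arbitrary | ellipsoids of condition number $\le\beta$ | $O(\beta)^{\gamma p}$, at miscoverage $O(\alpha/\gamma)$ |
| Slicing theorem | log-concave | all sets | $e^{O(p)}$ |
| **This paper** | log-concave | all ellipsoids and shells | $\Theta(p^{1/4})$ |
| **This paper** | symmetric log-concave | all ellipsoids and shells | $\Theta(1)$ |

We write $|x|$ for the Euclidean norm, $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, and $\omega_p$ for the volume of the unit ball. The letters $c,C$ denote positive absolute constants that may change between lines, and $c_\alpha,C_\alpha$ depend only on $\alpha$. Throughout, $p\ge2$, $0<\alpha\le1/4$ and $L=\log(1/\alpha)$.

### 1.1 Literature review

*Ellipsoids in CP.* Covariance-based scores are studied by Messoudi et al. (2022), Xu et al. (2024) and Henderson et al. (2024). Alon et al. (2024), Braun et al. (2025) and Zhang (2026) instead learn the shape by minimizing volume. Our results bound what such optimization over ellipsoids can gain for a given log-concave residual law.

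*Minimum-volume ellipsoids.* The oracle is the population version of the estimator of Rousseeuw (1985), analyzed in fixed dimension by Davies (1992). The closest work is that of Gao et al. (2025a,b), which treats arbitrary distributions against restricted competitors. Theorem 1.4 of Gao et al. (2025a) obtains a constant factor against *balls*, with a slack in coverage, when the points in the optimal ball are nearly isotropic. We assume log-concavity, but we allow every ellipsoid and no slack. We know of no earlier polynomial bound in this setting.

*Log-concave measures.* We use the localization method of Kannan, Lovász and Simonovits (1995), which Carbery and Wright (2001) and Kosov (2016) applied to distributions of polynomials. We also use the slicing theorem (Klartag and Lehec, 2025) and the dimension-free Poincaré inequality in the recent preprint of Bizeul, Klartag and Lehec (2026), which builds on work of Song and Zhang. These results control the measure as a whole. The new step here is to control it on the *boundary* of a prediction region.

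## 2 Problem setup

Let $\hat f$ be a fixed forecaster of $Y_t\in\mathbb R^p$ from features $X_t$. Suppose the residuals $\varepsilon_t=Y_t-\hat f(X_t)$ share a law $\mu$ with covariance $\Sigma$, and let $\varepsilon\sim\mu$. The region $\hat f(X_t)+E$ has coverage $\mu(E)$. The oracle volume is
$$V^*=\inf\{\operatorname{vol}(E): E\text{ is an ellipsoid and }\mu(E)\ge1-\alpha\}.$$
We write $V^\circ\ge V^*$ for the same infimum over ellipsoids centered at $\mathbb E\varepsilon$.

Let $\mathcal Q$ be the set of quadratic polynomials on $\mathbb R^p$ with positive definite Hessian. For a score $Q\in\mathcal Q$, let $F_Q$, $q(Q)$ and $\sigma(Q)$ be the CDF, the $(1-\alpha)$-quantile and the standard deviation of $Q(\varepsilon)$. The calibrated ellipsoid of $Q$ is $E(Q)=\{Q\le q(Q)\}$.

## 3 Method

### 3.1 Covariance ellipsoid and shells

The *covariance ellipsoid* is $E_{\rm cov}=E(Q_{\rm cov})$, where
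$$Q_{\rm cov}(x)=(x-\mathbb E\varepsilon)^\top\Sigma^{-1}(x-\mathbb E\varepsilon).$$
`MultiDimSPCI` may also remove the middle of its ellipsoid. We therefore consider *shells* $\{r_1\le Q\le r_2\}$ with arbitrary $Q\in\mathcal Q$, and call $\{Q\le r_2\}$ the outer ellipsoid.

### 3.2 Rank-one correction

For a unit vector $\theta$ and scalars $a\ge0$ and $b$, define
$$Q_{\theta,a,b}(x)=Q_{\rm cov}(x)+a\big(\theta^\top\Sigma^{-1/2}(x-\mathbb E\varepsilon)-b\big)^2.$$
In whitened coordinates, this shortens one axis and moves the center along it.

### 3.3 Estimation from a time series

Let $\widehat Q$ be the Mahalanobis score built from the sample mean $\bar\varepsilon$ and sample covariance $\widehat\Sigma$ of $\varepsilon_1,\dots,\varepsilon_T$. Let $\hat q$ be the $\lceil(1-\alpha)T\rceil$-th smallest value of $\widehat Q$ on $T$ calibration residuals, and put $\widehat E=\{\widehat Q\le\hat q\}$. The *split* version calibrates on $\varepsilon_{T+g},\dots,\varepsilon_{2T+g-1}$ for some $g\ge1$. The *in-sample* version reuses $\varepsilon_1,\dots,\varepsilon_T$.

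## 4 Theoretical Analysis

The argument has two parts. We first show that the residuals on the boundary of any calibrated ellipsoid have nearly the same first two moments as $\mu$, and can degenerate in at most one direction. We then use the fact that these boundary moments determine the optimal ellipsoid. All proofs are in Appendix A.

**Assumption 4.1 (Log-concavity).** The law $\mu$ has a log-concave density.

*Remark 4.2.* This covers Gaussian laws, uniform laws on convex bodies, and linear processes with log-concave innovations, provided $\Sigma$ is nonsingular. Some assumption is necessary. If mass $\alpha$ is standard Gaussian and the rest is uniform on a shrinking ball around a nonzero point, then $V^*\to0$ while $\operatorname{vol}(E_{\rm cov})$ stays bounded below.

Volume ratios are affine invariant. In the next three lemmas we therefore take $\mu$ to be *isotropic*, meaning $\mathbb E\varepsilon=0$ and $\Sigma=I$. When its density $f_\mu$ is smooth and positive, we define the *boundary law* of $Q\in\mathcal Q$ by
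$$\nu_Q(h)=\frac1{F_Q'(q(Q))}\int_{\{Q=q(Q)\}}\frac{h\,f_\mu}{|\nabla Q|}\,dS.$$
This is the law of $\varepsilon$ given $Q(\varepsilon)=q(Q)$. Only statements that mention $\nu_Q$ assume a smooth positive density.

**Lemma 4.3 (Polynomials on the boundary).** *For every $Q\in\mathcal Q$ and every polynomial $P$ of degree at most $n$,*
$$\nu_Q(P^2)\le C(n+1)^2\alpha^{-3/2}\,\mathbb EP(\varepsilon)^2.$$

For $W(x)=x^\top Mx+v^\top x+w$ with $M$ symmetric, put
$$N(W)=L(\|M\|_F+|v|)+L^2\|M\|.$$

**Lemma 4.4 (Stability of quantiles).** *For every such $W$ and every $Q\in\mathcal Q$,*
$$|\nu_Q(W)-\mathbb EW(\varepsilon)|\le CN(W).\tag{1}$$
*If also $Q+W\in\mathcal Q$, then*
$$|q(Q+W)-q(Q)-\mathbb EW(\varepsilon)|\le CN(W).\tag{2}$$

The error in (2) does not involve $\sigma(Q)$, which can be of order $\sqrt p$ for the Mahalanobis score. This is what makes a comparison at equal coverage possible.

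**Lemma 4.5 (At most one degenerate direction).** *Let $Q\in\mathcal Q$, and let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of the covariance of $\nu_Q$. Then*

1. *$\lambda_m\ge c\,e^{-10L/m}$ for every $m\ge2$;*
2. *$\nu_Q\big((\theta^\top x)^2\big)\ge c\alpha^3$ for every unit vector $\theta$.*

These lemmas lead to the main theorem.

**Theorem 4.6 (Volume of the covariance ellipsoid).** *Under Assumption 4.1, the following hold.*

*(a) $\operatorname{vol}(E_{\rm cov})\le p^{1/4}e^{CL^2}\,V^*$.*

*(b) $\operatorname{vol}(E_{\rm cov})\le e^{CL^2}\,V^\circ$. If $\mu$ is symmetric about its mean, then $V^\circ=V^*$.*

*(c) There are a unit vector $\theta$, $0\le a\le CL^2\sqrt p$ and $|b|\le CL$ such that $\operatorname{vol}(E(Q_{\theta,a,b}))\le e^{CL^2}\,V^*$.*

*Remark 4.7.* On the usual scale $\operatorname{vol}^{1/p}$, the ratio in (a) is $1+O(\log p/p)$ for fixed $\alpha$. The theorem concerns a single distribution, so it also applies to a log-concave conditional law of $\varepsilon_t$ given the past, with the conditional mean and covariance.

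Removing the middle of an ellipsoid gains little.

**Corollary 4.8 (Shells).** *Under Assumption 4.1, every shell $\mathcal S$ with $\mu(\mathcal S)\ge1-\alpha$ and outer ellipsoid $E$ satisfies*
$$\operatorname{vol}(\mathcal S)\ge\frac{c}{1+L^2/p}\min\{\operatorname{vol}(E),\operatorname{vol}(E_{\rm cov})\}.$$
*Consequently, the inequalities of Theorem 4.6 remain true when $V^*$ and $V^\circ$ are defined over shells.*

We now turn to estimated regions.

**Assumption 4.9 (Stationarity and mixing).** The sequence $(\varepsilon_t)$ is strictly stationary, and its $\beta$-mixing coefficients satisfy $1+\sum_{k\ge1}\sqrt{\beta_k}\le K$.

**Corollary 4.10 (Finite samples).** *Under Assumptions 4.1 and 4.9, let $\delta\in(0,1)$ and suppose that $\eta:=p\sqrt{K/(T\delta)}\le c_\alpha$. With probability at least $1-\delta-\beta_g$, the split version satisfies*
$$|\mu(\widehat E)-(1-\alpha)|\le \frac{C\eta}{p},\qquad\left|\log\frac{\operatorname{vol}(\widehat E)}{\operatorname{vol}(E_{\rm cov})}\right|\le C_\alpha\eta.$$
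*With probability at least $1-\delta$, the in-sample version satisfies the second inequality with $C_\alpha p\eta$ on the right.*

Thus the split region inherits Theorem 4.6(a) and (b) once $T\ge C_\alpha Kp^2/\delta$.

## 5 Examples

Two explicit families show that the bounds are sharp. Write $n=p-1$ and $x=(s,y)\in\mathbb R\times\mathbb R^n$.

*A truncated cone.* Let $\kappa=1/(4L)$, and let $\mu$ have density proportional to
$$e^{-(1+\kappa\sqrt n)s}\,\mathbf 1\{s\ge0,\ |y|\le1+\kappa s/\sqrt n\}.\tag{3}$$
Here one skewed coordinate sets the scale of all the others. The Mahalanobis score nearly determines $s$, so the boundary law degenerates in that direction. The oracle can shorten that axis from order $p^{1/2}$ to order $p^{1/4}$.

*A cylinder.* Let $s$ have density $e^{-|s|}/2$, and let $y$ be independent of $s$ and uniform on the unit ball. This law is symmetric.

**Theorem 5.1 (Sharpness).** *For every fixed $\alpha\le1/4$, the truncated cone and the cylinder satisfy, respectively,*
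$$\liminf_{p\to\infty}\frac{\operatorname{vol}(E_{\rm cov})}{p^{1/4}\,V^*}\ge ce^{L^2/5},\qquad\liminf_{p\to\infty}\frac{\operatorname{vol}(E_{\rm cov})}{V^\circ}\ge ce^{L^2/5}.$$

## 6 Discussions

For log-concave residuals, the first two moments and one additional axis determine a prediction ellipsoid that is optimal up to a dimension-free factor. Ignoring that axis costs order $p^{1/4}$ in the worst case.

The absolute constants are not optimized, so the results give growth rates rather than numerical guarantees in small dimensions. The best coefficient of $\log^2(1/\alpha)$ remains open. Theorem 4.6(c) is an existence statement, and we do not give an efficient estimator of the direction $\theta$. We also do not claim that the in-sample bound in Corollary 4.10 is sharp.

## A Proof

Except in Section A.7, $\mu$ is isotropic and log-concave. We write $\|\cdot\|_r$ for the $L^r(\mu)$ norm.

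### A.1 Preliminaries

We use the following known results.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** An isotropic log-concave density on $\mathbb R$ is at most $1$, and gives mass at least $1/e$ to each side of $0$ (Lovász and Vempala, 2007, Section 5).
- **(F3)** For a nonzero polynomial $P$ of degree at most two, $\mu(|P|\le u)\le C(u/\|P\|_2)^{1/2}$ (Carbery and Wright, 2001, Theorem 8).
- **(F4)** Let $f_1,\dots,f_4\ge0$ be continuous on $\mathbb R^p$. Suppose that $\int f_1\int f_2\le\int f_3\int f_4$ for every measure on a segment with log-affine density. Then the same holds for every compactly supported log-concave density (Kannan et al., 1995, Theorem 2.7). By truncation it holds for $\mu$.
- **(F5)** An isotropic log-concave density on $\mathbb R^m$ is at most $C^m$ (Klartag and Lehec, 2025).
- **(F6)** For locally Lipschitz $h\in L^2(\mu)$, $\operatorname{Var}_\mu h\le C\,\mathbb E|\nabla h|^2$ (Bizeul et al., 2026, Theorem 1.1). This implies $\|h-\mathbb Eh\|_r\le Cr\|\nabla h\|_r$ for $r\ge2$ (see Milman, 2009, Section 2).
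- **(F7)** Every log-concave vector $Z$, centered or not, has Poincaré constant at most $C(\operatorname{Var}|Z|^2)^{1/2}$ (Bobkov, 2007). In particular, $\|\operatorname{Cov}Z\|\le C(\operatorname{Var}|Z|^2)^{1/2}$.

Applying (F6) to $|Mx|$ bounds its $L^r$ norm by $\|M\|_F+Cr\|M\|$. Applying it next to $W$ gives
$$\|W-\mathbb EW\|_{2k}\le CN(W),\qquad k=\lceil L\rceil.\tag{A.1}$$
Also $\operatorname{Var}|\varepsilon|^2\le Cp$. By (F3), Chebyshev's inequality and (A.1), the quantile $q_{\rm cov}=q(|x|^2)$ satisfies
$$\max\{cp,\ p-C\sqrt p\}\le q_{\rm cov}\le p+C(L\sqrt p+L^2).\tag{A.2}$$

*Smoothing.* By (F1), $F_Q$ is log-concave. It is also continuous, and so it is strictly increasing wherever $0<F_Q<1$.

Let $\mu_t$ be the law of $\sqrt{1-t^2}\,\varepsilon+tG$, with $G$ an independent standard Gaussian vector. It is isotropic and log-concave, with a smooth positive density. If $Q_t\to Q\in\mathcal Q$ as $t\to0$, then the quantile of $Q_t$ under $\mu_t$ tends to $q(Q)$. In particular, $\limsup V^*(\mu_t)\le V^*(\mu)$, and likewise for $V^\circ$.

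It therefore suffices to prove (2) and Theorem 4.6 for smooth positive densities. For part (c), take a subsequence along which the bounded parameters converge. We assume such a density in Sections A.2–A.5.

**Lemma A.1.** *For $0<a\le1/2$, the right derivative of $F_Q$ at its $(1-a)$-quantile is at least $a^{3/2}/(12\sigma(Q))$. Moreover, with $q=q(Q)$, $q_0=F_Q^{-1}(2/3)$ and $\Delta=q-q_0$,*
$$\Delta F_Q'(q)\ge c\alpha^{3/2}.\tag{A.3}$$

*Proof.* Let $t<t'$ be the quantiles at levels $1-a$ and $1-a/2$. Chebyshev's inequality gives $t'-t\le3\sigma(Q)/\sqrt a$. By concavity of $\log F_Q$,
$$\frac{F_Q'(t)}{F_Q(t)}\ge\frac{\log(F_Q(t')/F_Q(t))}{t'-t}\ge\frac{a/2}{t'-t}.$$
Since $F_Q(t)\ge1/2$, the first claim follows. Next, $\mu(|Q-q_0|\le\Delta)\ge3/4-2/3$ and $\|Q-q_0\|_2\ge\sigma(Q)$. So (F3) gives $\Delta\ge c\sigma(Q)$. ∎

We keep the notation $q,q_0,\Delta$ in Sections A.2 and A.4.

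### A.2 Proof of Lemma 4.3

Let $\varphi\ge0$ be continuous and supported in $[q,\infty)$, with integral one. Let $0\le\chi\le1$ be continuous and vanish on $[q_0,\infty)$. We claim that
$$\mathbb E[P^2\varphi(Q)]\;\mathbb E[\chi(Q)]\le\frac{4e(n+1)^2}{\Delta}\,\mathbb EP^2.\tag{A.4}$$

By (F4), it suffices to prove this on a segment. Parametrize the segment by $[0,1]$ so that its probability density is $\rho(u)\propto e^{-\gamma u}$ with $\gamma\ge0$. The mean of $\rho$ is at most $\ell=\min\{1,1/\gamma\}$.

Fix $u$ with $Q(u)\ge q$. If $Q(z)\le q_0$, convexity gives
$$\Delta\le Q(u)-Q(z)\le|Q'(u)|(u+z).$$
Integrating against $\chi(Q(z))\rho(z)\,dz$ gives
$$\Delta\int\chi(Q)\rho\le|Q'(u)|(u+\ell).\tag{A.5}$$

Let $J=[0,\max\{u,\ell\}]$. Then $u+\ell\le2|J|$, and $\rho\ge\rho(u)/e$ on $J$. Expansion in Legendre polynomials and the Cauchy–Schwarz inequality give $P(u)^2\le(n+1)^2|J|^{-1}\int_JP^2$. Hence
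$$(u+\ell)P(u)^2\rho(u)\le2e(n+1)^2\int P^2\rho.$$
Multiply (A.5) by $P(u)^2\varphi(Q(u))\rho(u)$, use the last bound, and integrate in $u$. Since $Q$ has at most two monotone pieces, $\int|Q'|\varphi(Q)\,du\le2$. This proves (A.4).

Now let the support of $\varphi$ shrink to $q$, and let $\chi$ increase to the indicator of $(-\infty,q_0)$. The left side of (A.4) tends to $\frac23F_Q'(q)\nu_Q(P^2)$. The lemma follows from (A.3). ∎

### A.3 Proof of Lemma 4.4

Let $W_0=W-\mathbb EW$ and $k=\lceil L\rceil$. Lemma 4.3 with $P=W_0^k$ gives
$$|\nu_Q(W_0)|\le\nu_Q(W_0^{2k})^{1/2k}\le\big(C(2k+1)^2\alpha^{-3/2}\big)^{1/2k}\|W_0\|_{2k}\le C\|W_0\|_{2k}.$$
Together with (A.1), this proves (1).

The level set $\{Q=q(Q)\}$ is compact and regular. The coarea formula and the implicit function theorem therefore show that $q$ is continuously differentiable on $\mathcal Q$, with
$$\frac d{d\tau}\Big|_{\tau=0}q(Q+\tau W)=\nu_Q(W).\tag{A.6}$$
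This is the standard sensitivity formula for quantiles (Gouriéroux et al., 2000). Since $\mathcal Q$ is convex,
$$q(Q+W)-q(Q)=\int_0^1\nu_{Q+\tau W}(W)\,d\tau,$$
and (2) follows from (1). ∎

### A.4 Proof of Lemma 4.5

For an orthogonal projection $\pi$ of rank $m$, let $H(\cdot,r)$ be the density of the measure $B\mapsto\mathbb P(\pi\varepsilon\in B,\ Q(\varepsilon)\le r)$, obtained by integrating over the fibers of $\pi$. By (F1), $H$ is jointly log-concave. It is bounded by the density of $\pi\varepsilon$.

*Part 1.* Let $\pi$ project onto the eigenvectors of $\lambda_1,\dots,\lambda_m$, and put $\lambda=\lambda_m$. We have $\lambda>0$ because $\nu_Q$ has full support on the level set, and we may assume $\lambda\le1$. Let $b=\nu_Q(\pi x)$. By (1), $|b|\le CL$.

By Markov's inequality, $H(\cdot,q_0)$ has mass at least $2/3-1/4$ in the ball of radius $2\sqrt m$, whose volume is at most $C^m$. So some $z$ with $|z|\le2\sqrt m$ has $H(z,q_0)\ge c^m$. By (F5),
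$$\sup H\le e^{C_1m}H(z,q_0)$$
for an absolute constant $C_1$.

For $t>0$, put $\tau=t/(\Delta+t)$, so that $(1-\tau)(q+t)+\tau q_0=q$. Log-concavity gives
$$H((1-\tau)u+\tau z,q)\ge H(u,q+t)^{1-\tau}H(z,q_0)^\tau\ge e^{-C_1m\tau}H(u,q+t).$$
With $h(u)=\exp(-|u-b|^2/(2\lambda))$, a change of variables yields
$$\int h(u)H(u,q+t)\,du\le\frac{e^{C_1m\tau}}{(1-\tau)^m}\int h\Big(\frac{w-\tau z}{1-\tau}\Big)H(w,q)\,dw.$$
The two sides agree at $t=0$. Comparing their derivatives there gives
$$\Delta F_Q'(q)\,\nu_Q(h\circ\pi)\le\int\big[(C_1+1)m\,h(w)+\nabla h(w)^\top(w-z)\big]H(w,q)\,dw.$$

On the left, Jensen's inequality gives $\nu_Q(h\circ\pi)\ge e^{-m/2}$. On the right,
$$\nabla h(w)^\top(w-z)\le h(w)\,|(w-b)^\top(b-z)|/\lambda.$$
Using (A.3) and $H\le C^m$, and computing the Gaussian integrals, we obtain
$$\alpha^{3/2}\le C^m\lambda^{m/2}\big(m+|b-z|/\sqrt\lambda\big)\le C^mL\,\lambda^{(m-1)/2}.$$
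Since $L\le1/\alpha$ and $m\ge2$, it follows that $\lambda\ge c\alpha^{5/(m-1)}\ge ce^{-10L/m}$.

*Part 2.* Take $\pi x=\theta^\top x$, so that $H\le1$. By (F2) and Chebyshev's inequality,
$$\int_{0.01}^{10}H(u,q_0)\,du\ge\frac1e-0.01-0.01-\frac13>0.01.$$
The same holds on $[-10,-0.01]$. Each interval thus contains a point where $H(\cdot,q_0)\ge10^{-3}$. By log-concavity, this bound holds for all $|u|\le0.01$. For such $u$, log-concavity in $r$ gives
$$H(u,q+t)\le H(u,q)\Big(\frac{H(u,q)}{H(u,q_0)}\Big)^{t/\Delta}\le H(u,q)+1000^{t/\Delta}-1.$$
Integrate against a nonnegative continuous function supported in $[-0.01,0.01]$, divide by $t$, and let $t\downarrow0$. On $(-0.01,0.01)$, the law of $\theta^\top x$ under $\nu_Q$ then has density at most $\log(1000)/(\Delta F_Q'(q))\le C\alpha^{-3/2}$. Hence $\nu_Q(|\theta^\top x|\ge c\alpha^{3/2})\ge1/2$, which proves the claim. ∎

### A.5 Proof of Theorem 4.6

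We treat the problems defining $V^*$ and $V^\circ$ together, and write $V$ for the optimal value.

*Step 1: the optimal ellipsoid.* By (F2), an ellipsoid of mass at least $3/4$ has all semi-axes at least $3/8$. By Markov's inequality, it meets the ball of radius $\sqrt{2p}$. The feasible ellipsoids of bounded volume therefore form a compact family, and a minimizer exists. Write it as $\{Q_*\le p\}$, where
$$Q_*(x)=(x-\xi)^\top A(x-\xi),\qquad q(Q_*)=p,$$
and let $\nu=\nu_{Q_*}$.

The pair $(\xi,A)$ minimizes $p\log q(Q_*)-\log\det A$. By (A.6), differentiating in $A$ gives
$$A^{-1}=\nu\big((x-\xi)(x-\xi)^\top\big).$$
If the center is free, differentiating in $\xi$ gives $\xi=\nu(x)$. Otherwise $\xi=0$. (These are the familiar John-type optimality conditions.) In both cases,
$$A^{-1}=\nu(xx^\top)-\xi\xi^\top\succeq\operatorname{Cov}(\nu),\qquad|\xi|\le CL.$$
So (1) gives, for every symmetric $M$,
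$$|\operatorname{tr}(M(A^{-1}-I))|\le C(L\|M\|_F+L^2\|M\|).\tag{A.7}$$

*Step 2: its axes.* Rotate so that $A=\operatorname{diag}(a_1,\dots,a_p)$ with $a_1\ge\dots\ge a_p$. Put
$$a_i'=\min\{a_i,2\},\qquad d_i=1-a_i'\in[-1,1],\qquad D^2=\sum_id_i^2.$$
Checking the cases $a_i\le2$ and $a_i>2$ shows that $d_i(1/a_i-1)\ge d_i^2/2$. Taking $M=\operatorname{diag}(d_i)$ in (A.7) gives $D^2\le C(LD+L^2)$, and hence $D\le CL$.

In particular, the number $j$ of indices with $a_i>2$ is at most $CL^2$. Now $1/a_m$ is the $m$-th smallest eigenvalue of $A^{-1}\succeq\operatorname{Cov}(\nu)$. Part 1 of Lemma 4.5 therefore gives
$$\sum_{m=2}^j\log a_m\le\sum_{m=2}^j\Big(C+\frac{10L}m\Big)\le CL^2.$$
If $a_i\le2$ then $d_i+\log a_i\le0$, and otherwise $d_i<0$. Thus
$$\sum_{i\ge2}(d_i+\log a_i)\le CL^2.\tag{A.8}$$

*Step 3: comparison of quantiles.* Define
$$Q_0=a_1(x_1-\xi_1)^2+\sum_{i\ge2}a_i'(x_i-\xi_i)^2,\qquad Q_1=|x|^2+a_1(x_1-\xi_1)^2.$$
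Since $Q_0\le Q_*$, we have $q(Q_0)\le p$. The difference $W=Q_1-Q_0$ has quadratic part $\operatorname{diag}(1,d_2,\dots,d_p)$ and linear coefficient of norm at most $4|\xi|$. Hence $N(W)\le CL^2$. Also $\mathbb EW\le1+\sum_{i\ge2}d_i$. By (2),
$$q(Q_1)\le p+\sum_{i\ge2}d_i+CL^2.\tag{A.9}$$

Let $B=\omega_p\,q(Q_1)^{p/2}$. Since $V=\omega_pp^{p/2}\prod_ia_i^{-1/2}$, (A.8) and (A.9) give
$$(B/V)^2=\Big(\frac{q(Q_1)}p\Big)^p\prod_ia_i\le e^{q(Q_1)-p}\prod_ia_i\le a_1e^{CL^2}.$$
The score $Q_1$ dominates $|x|^2$, and its quadratic part has determinant $1+a_1$. Therefore
$$\operatorname{vol}(E_{\rm cov})\le B\le\sqrt{a_1}\,e^{CL^2}V,\qquad\operatorname{vol}(E(Q_1))\le\frac B{\sqrt{1+a_1}}\le e^{CL^2}V.\tag{A.10}$$

*Step 4: the remaining axis.* Since $\sum_i|d_i|\le D\sqrt p$, (A.9) gives $q(Q_1)\le p+CL^2\sqrt p$. The events $\{Q_1\le q(Q_1)\}$ and $\{|x|^2\ge p-C\sqrt p\}$ each have mass at least $3/4$. So
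$$\mu\big(a_1(x_1-\xi_1)^2\le CL^2\sqrt p\big)\ge1/2.$$
By (F2), $a_1\le CL^2\sqrt p$. With (A.10) and $V=V^*$, this proves (a) and (c).

For $V=V^\circ$ we have $\xi=0$, so $1/a_1=\nu(x_1^2)\ge c\alpha^3$ by part 2 of Lemma 4.5. Then (A.10) proves the inequality in (b). Finally, if $\mu$ is symmetric and $E$ is a centered ellipsoid, the function $\xi\mapsto\mu(E+\xi)$ is even and log-concave. It is thus maximal at $0$, and $V^\circ=V^*$. ∎

### A.6 Proofs of the corollaries

*Proof of Corollary 4.8.* Write $\mathcal S=\{r_1\le Q\le r_2\}$ with $Q=(x-\xi)^\top A(x-\xi)$, $\det A=1$ and $r_1\ge0$. By (F3), and by (F7) applied to $Z=A^{1/2}(\varepsilon-\xi)$,
$$r_2-r_1\ge c\,\sigma(Q)\ge c_0\|A\|\ge c_0$$
for an absolute constant $c_0>0$. Let $r=\min\{r_2,q_{\rm cov}\}$. Since $u\mapsto u_+^{p/2}$ is convex and nondecreasing,
$$\frac{\operatorname{vol}(\mathcal S)}{\omega_p}\ge r^{p/2}-(r-c_0)_+^{p/2}\ge r^{p/2}\big(1-e^{-c_0p/(2r)}\big).$$
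By (A.2), $r\le C(p+L^2)$, which proves the inequality. The minimum in the corollary is at least $V^*$, and at least $V^\circ$ when $\xi=0$. The factor $C(1+L^2/p)$ is absorbed into $e^{CL^2}$. ∎

*Proof of Corollary 4.10.* The inequality of Davydov (1968) implies
$$|\operatorname{Cov}(h(\varepsilon_t),h(\varepsilon_{t+k}))|\le C\sqrt{\beta_k}\,\|h\|_4^2.$$
An average of $T$ consecutive values of $h(\varepsilon_t)$ therefore has variance at most $CK\|h\|_4^2/T$. Apply this to $x_i$ and $x_ix_j$, whose fourth moments are bounded by (F6). By Markov's inequality, with probability at least $1-\delta/2$,
$$|\bar\varepsilon|\le C\eta,\qquad\widehat\Sigma^{-1}=I+R,\qquad\|R\|_F\le C\eta\le1/2.$$
On this event, $|\operatorname{tr}R|\le C\eta\sqrt p$ and $\log\det(I+R)=\operatorname{tr}R+O(\eta^2)$. Moreover,
$$2\log\frac{\operatorname{vol}(\widehat E)}{\operatorname{vol}(E_{\rm cov})}=p\log\frac{\hat q}{q_{\rm cov}}-\log\det(I+R).\tag{A.11}$$

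In the split version, we may treat the two blocks as independent at a cost of $\beta_g$ in probability. Condition on the first block, and let $\gamma=C\eta/p\le\alpha/2$. Apply Chebyshev's inequality to the empirical CDF of the scores at the two points $F_{\widehat Q}^{-1}(1-\alpha\pm\gamma)$. With probability at least $1-\delta/2$,
$$|F_{\widehat Q}(\hat q)-(1-\alpha)|\le\gamma,$$
which is the coverage claim.

By (F6), $\sigma(\widehat Q)\le C\sqrt p$, so Lemma A.1 gives $|\hat q-q(\widehat Q)|\le C_\alpha\eta$. Applying (2) to $W=\widehat Q-|x|^2$ then gives
$$\hat q=q_{\rm cov}+\operatorname{tr}R+O_\alpha(\eta).$$
By (A.2), $q_{\rm cov}\ge cp$ and $p/q_{\rm cov}=1+O_\alpha(p^{-1/2})$. Hence $p\log(\hat q/q_{\rm cov})=\operatorname{tr}R+O_\alpha(\eta)$. The traces cancel in (A.11), which proves the volume claim.

In the in-sample version, let $\tilde q$ be the corresponding order statistic of $|\varepsilon_1|^2,\dots,|\varepsilon_T|^2$. The Chebyshev argument for this fixed score gives $|\tilde q-q_{\rm cov}|\le C_\alpha\eta$ with probability at least $1-\delta/2$. For every $x$,
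$$\big|\widehat Q(x)^{1/2}-|x|\big|\le C\eta(|x|+1).$$
So $|\hat q^{1/2}-\tilde q^{1/2}|\le C\eta(\tilde q^{1/2}+1)$, and thus $|\log(\hat q/q_{\rm cov})|\le C_\alpha\eta$. Now (A.11) gives the claim. ∎

### A.7 Proof of Theorem 5.1

*The truncated cone.* The density (3) is log-affine on a convex set. Put $r(s)=1+\kappa s/\sqrt n$. Given $s$, the vector $y$ is uniform on the ball of radius $r(s)$.

The density $g_n$ of $s$ is proportional to $e^{-(1+\kappa\sqrt n)s}r(s)^n$ on $[0,\infty)$. This function is decreasing, is at most $e^{-s}$, and converges to $e^{-s-\kappa^2s^2/2}$. So the mean $m_n$, variance $v_n$ and $(1-\alpha)$-quantile $s_n$ of $s$ converge to the corresponding values $m,v,s_*$ of the limit law. The covariance of $\mu$ is $\operatorname{diag}(v_n,\lambda_nI)$, where $\lambda_n=\mathbb Er(s)^2/(n+2)$ satisfies $n\lambda_n\to1$.

The limit law is stochastically smaller than a standard exponential, so $m\le1$ and $s_*\le L$. Its normalizing constant lies in $[1-\kappa^2,1]$. Hence $v\le\mathbb E(s-1)^2\le1.04$, and its density is at most $1.04$, which gives $v\ge c$. For $u=L-1/4$, its mass above $u$ is at least
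$$\int_u^\infty e^{-s}\Big(1-\frac{\kappa^2s^2}2\Big)ds=e^{-u}\Big(1-\frac{\kappa^2(u^2+2u+2)}2\Big)\ge0.89\,e^{1/4}\alpha>\alpha.$$
Therefore
$$z:=\frac{s_*-m}{\sqrt v}\ge\frac{L-5/4}{1.02}>0.$$

We first bound the oracle volume. Put $r_n=r(s_n)$ and $h^2=s_n^2/(1-r_n^{-2})$. The ellipsoid
$$\frac{(s-s_n)^2}{h^2}+\frac{|y|^2}{r_n^2}\le1$$
contains the sections of the cone at $s=0$ and $s=s_n$. It thus contains their convex hull, which has mass $1-\alpha$. Hence
$$V^*\le\omega_phr_n^n,\qquad h^2/\sqrt n\to s_*/(2\kappa).\tag{A.12}$$

Next, consider $E'=\{Q_{\rm cov}\le q'\}$ with
$$q'=\frac{(s_n-m_n)^2}{v_n}+\frac{r_n^2e^{-4/n}}{\lambda_n}.$$
Its section at $s$ is a centered ball of radius $\rho(s)$, taken to be zero if the section is empty, and $\rho(s_n)^n=e^{-2}r_n^n$. Let $w=1/(\kappa\sqrt n)$, and take $n$ large.

- For $s\ge s_n$, both $\rho$ and $g_n$ are nonincreasing. The mass that $E'$ covers there is at most
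$$e^{-2}g_n(s_n)\int_{s_n}^\infty(r_n/r(s))^n\,ds=(e^{-2}+o(1))\,g_n(s_n)w.$$
- For $s\in[s_n-w,s_n]$, we have $r(s)\ge r_n-1/n$ and $\rho(s)^2\le\rho(s_n)^2+o(1/n)$. So $(\rho(s)/r(s))^n\le e^{-1}+o(1)$ uniformly. The mass that $E'$ misses there is at least $(1-e^{-1}-o(1))\,g_n(s_n)w$.

Since $1-e^{-1}>e^{-2}$, we conclude that $\mu(E')<\mathbb P(s\le s_n)=1-\alpha$. Therefore
$$\operatorname{vol}(E_{\rm cov})\ge\operatorname{vol}(E')=\omega_p\sqrt{v_nq'}\,(\lambda_nq')^{n/2}.$$
Here $q'/n\to1$ and $(\lambda_nq'/r_n^2)^{n/2}\to e^{z^2/2-2}$. Combining this with (A.12),
$$\liminf_{p\to\infty}\frac{\operatorname{vol}(E_{\rm cov})}{p^{1/4}V^*}\ge e^{z^2/2-2}\sqrt{\frac{2\kappa v}{s_*}}\ge\frac cL\,e^{0.48(L-5/4)^2}\ge ce^{L^2/5}.$$

*The cylinder.* Here $Q_{\rm cov}=s^2/2+(n+2)|y|^2$. The event $\{|s|>L-1,\ |y|^n>1/2\}$ has probability $e\alpha/2>\alpha$. So
$$q(Q_{\rm cov})\ge q':=(L-1)^2/2+(n+2)2^{-2/n},$$
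and
$$\operatorname{vol}(E_{\rm cov})\ge\omega_p\sqrt{2q'}\Big(\frac{q'}{n+2}\Big)^{n/2}=(1+o(1))\,\omega_p\sqrt{p/2}\;e^{(L-1)^2/4}.$$
On the other hand, the set $\{|s|\le L,\ |y|\le1\}$ has mass $1-\alpha$ and lies in the centered ellipsoid $\{s^2/(pL^2)+n|y|^2/p\le1\}$. Thus
$$V^\circ\le\omega_pL\sqrt p\,(p/n)^{n/2}\le\omega_pL\sqrt{ep}.$$
The lower limit of the ratio is therefore at least $cL^{-1}e^{(L-1)^2/4}\ge ce^{L^2/5}$. ∎
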